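\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\NC}{{\rm NC}}
\newcommand{\NCi}{{\rm NC}_{\rm irr}}
\newcommand{\Mi}{\mathcal M_{\rm irr}}
\newcommand{\var}{{\rm var}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{Partial free cumulants and their Thoma parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lenczewski decomposed the free cumulants of variables from two free algebras into Motzkin cumulants, which are indexed by Motzkin paths and vanish on mixed arguments. We show that the Motzkin cumulants of orthogonal replicas are free cumulants with amalgamation over the algebra of colors. This extends the decomposition to any family of algebras, to amalgamated free products and to expectations depending on the color. It also refines it: each free cumulant splits into a Catalan number of {\it partial free cumulants}, each of which vanishes on mixed arguments and is otherwise a single signed product of Boolean cumulants. For scalar-valued algebraic distributions, we prove that these span, modulo constants, the smallest space of polynomial functionals linearizing the Motzkin homogeneous parts of free convolutions with arbitrarily many factors. Finally, for finitely many self-adjoint variables, we classify the exponentially bounded positive systems of scalar partial free cumulants which depend on the blocks but not on their nesting. As in Thoma's theorem, there are three kinds of parameters, and they are unique.
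\end{abstract}
\maketitle

\section{Introduction}

Free cumulants $r_n$ and Boolean cumulants $\beta_n$ arise from moments by recursions over noncrossing partitions and interval partitions, respectively \cite{Sp,SW}. They are related by the formula of Lehner \cite{Leh} and of Belinschi and Nica \cite{BN},
\begin{equation}\label{eq:LBN}
r_n(a_1,\ldots,a_n)=\sum_{\pi\in\NCi(n)}(-1)^{|\pi|-1}\beta_\pi[a_1,\ldots,a_n],
\end{equation}
where the sum is over irreducible noncrossing partitions. The left-hand side vanishes when the arguments come from free algebras and not all from the same one. The terms on the right do not: if $a$ and $b$ are free, then $\beta_3(a,b,a)=\beta_2(a,a)\beta_1(b)$. One can therefore ask whether $r_n$ is a sum of smaller quantities which are themselves cumulants. These should be computed from mixed moments by a rule that ignores which algebra an argument belongs to, and should nevertheless vanish on mixed arguments.

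Lenczewski \cite{L3} found such a decomposition for two algebras with scalar-valued functionals. Each variable $a$ is split into {\it orthogonal replicas} $a(j)$ of colors $j\in\mathbb N$. Their moments, taken with values in an algebra $\B$ generated by projections, define {\it Motzkin cumulants} $K_w$ through a new family of lattices $\mathcal{NC}(w)$. The main result \cite[Theorems 9.2 and 10.4]{L3} says that the scalar counterparts $k_w$ of these cumulants vanish on mixed arguments and that
\begin{equation}\label{eq:Len}
r_n(a_1,\ldots,a_n)=\sum_{w\in\mathsf M_n}k_w(a_1,\ldots,a_n),
\end{equation}
where $\mathsf M_n$ is the set of reduced Motzkin words of length $n$. In this paper we extend and refine \eqref{eq:Len}, show in what sense the refinement is optimal, and prove a converse.

We work with an arbitrary family of algebras $\A_i$ over a common subalgebra $\D$, each with a sequence of conditional expectations, one for every color. The starting point is that replicas with different labels $i$ are free with amalgamation over $\B=\D^{\mathbb N}$, and that on replicas the $K_w$ coincide with Speicher's $\B$-valued free cumulants (Theorems \ref{th:free} and \ref{th:K}). Compressing the replicas by the projections in $\B$ then gives, for every $\pi\in\NCi(n)$, a {\it partial free cumulant} $k_\pi$. For arguments taken from the algebras $\A_i$ we obtain (Theorem \ref{th:main})
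\begin{equation}\label{eq:intro}
r_n=\sum_{w\in\mathsf M_n}k_w,\qquad k_w=\sum_{\pi\in\Mi(w)}k_\pi,
\end{equation}
where $\Mi(w)$ consists of the irreducible partitions whose depths are given by $w$. Each $k_\pi$ is a free cumulant, vanishes on mixed arguments, and equals $(-1)^{|\pi|-1}\beta_\pi$ on arguments from one algebra. Thus every single term of \eqref{eq:LBN} extends to a cumulant with the linearization property. The number of summands grows from the Motzkin numbers $1,1,2,4,9,\ldots$ to the Catalan numbers $1,1,2,5,14,\ldots$

One of the aims of \cite{L3} was to express the Motzkin homogeneous parts of the free convolution through linearized cumulants. From length five on, this was done there with nested operator-valued cumulants \cite[Example 11.8]{L3}. The partial free cumulants give a scalar product formula in all orders (Proposition \ref{pr:conv}), and none of them can be spared. Namely, consider normalized linear functionals, not necessarily positive, and convolutions with arbitrarily many factors. A space of polynomial functionals containing the constants linearizes all Motzkin homogeneous parts if and only if it contains all $k_\pi$ (Theorem \ref{th:min}). In particular, the scalar $k_w$ do not suffice.

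Our last result describes which systems of scalars $(k_\pi)$ can occur for a finite tuple of self-adjoint variables. We assume that the system is exponentially bounded, that it defines a positive functional, and that it is {\it central}, which means that $k_\pi$ depends on the blocks of $\pi$ but not on their nesting. Sums of free bounded tuples have these properties. Theorem \ref{th:Thoma} says that such systems are exactly those given, in orders $n\geq2$, by
\[
k_\pi=(-1)^{|\pi|-1}\sum_i t_i\,\beta_\pi^{\mu_i}+\int\beta_\pi^{\mu}\,\sigma(d\mu)+\gamma_\pi .
\]
Here the $\mu_i$ are distinct distributions, $t_i\geq1$, $\sigma$ is a positive measure on distributions, and $\gamma$ is a term of L\'evy--Khintchine type, all subject to natural bounds. These parameters are unique. Consequently, the partial free cumulants of a sum of nonconstant free bounded tuples determine the distributions of all the summands. The formula resembles Thoma's description of the characters of the infinite symmetric group \cite{Th}, with its two families of parameters that differ by a sign and a remaining degenerate one.

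Several ingredients are known. Replicas and the decomposition of {\it moments} for an arbitrary index set are due to Lenczewski \cite{L2,L4}, who also noted that the results of \cite{L3} can be adapted to conditional freeness. Products with infinitely many functionals were introduced in \cite{CDI}. Mixed moments of free variables were expressed in Boolean cumulants by F\'evrier, Mastnak, Nica and Szpojankowski \cite{FMNS} and by Jekel and Liu \cite{JL}, and the latter use the same four corners of an operator as we do. The order $\ll$ comes from \cite{BN}. The bound $t\geq1$ is the one in the Nica--Speicher theorem on free convolution powers \cite{NS}, and the Fock spaces in Section 6 are of a standard kind; compare \cite{AM1,AM2}. The idea of reading Thoma parameters from a spectral measure, and of deducing discreteness from positivity, is borrowed from Okounkov \cite{Ok}.

Section 2 contains the combinatorial preliminaries. In Section 3 we construct the replicas and compute their cumulants, and in Section 4 we prove the decomposition. Convolutions are treated in Section 5 and positive systems in Section 6.

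\section{Boolean and free cumulants}

\noindent{\it Partitions and words.}
\begin{enumerate}
\item Let $\pi\in\NC(n)$. A block $V$ is {\it inner} if it lies between two elements of another block. The innermost such block is its {\it nearest outer block} $o(V)$. The remaining blocks are {\it outermost}, and $\pi$ is {\it irreducible} if there is only one of them. Outermost blocks have {\it depth} $1$, and the depth of an inner block $V$ exceeds that of $o(V)$ by one. A {\it gap} of a block is the interval between two of its consecutive elements.
\item The set $\mathsf M_n$ of {\it reduced Motzkin words} consists of the words $w=j_1\cdots j_n$ over $\mathbb N=\{1,2,\ldots\}$ with $j_1=j_n=1$ and $|j_{l+1}-j_l|\leq1$. Adding $h-1$ to all letters gives a {\it Motzkin word of height $h$}. Letters are called {\it colors}, and $l$ is a {\it level step} if $j_l=j_{l+1}$.
\item Let $w(\pi)$ be the word whose $l$th letter is the depth of the block containing $l$. For a Motzkin word $w$, let $\mathcal M(w)$ be the set of those $\pi$ for which $w$ is a shift of $w(\pi)$, and let $\Mi(w)$ consist of the irreducible ones. A level step $l$ is a {\it cut} of $\pi$ if $l$ and $l+1$ lie in different blocks.
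\item The {\it type} of $\pi$ is the sequence $\epsilon(\pi)$ of pairs of digits $\epsilon_l(\pi)=\alpha_l\omega_l\in\{00,01,10,11\}$. Here $\alpha_l=0$ if and only if $l$ is the first element of its block, and $\omega_l=0$ if and only if it is the last.
\item We write $\pi\ll\rho$ if $\pi$ refines $\rho\in\NC(n)$ and $\pi|_W$ is irreducible for all $W\in\rho$. For a set $J$ of inner blocks of $\pi$, let $\pi^J$ be obtained by merging each $V\in J$ with $o(V)$. By \cite[Proposition 2.13]{BN}, $J\mapsto\pi^J$ is a bijection onto $\{\rho:\rho\gg\pi\}$. Note that $|\pi^J|=|\pi|-|J|$.
\end{enumerate}

\begin{Lemma}\label{le:type}
A partition $\pi\in\NC(n)$ is determined by its type, and $w(\pi)\in\mathsf M_n$. For $w\in\mathsf M_n$, taking the set of cuts is a bijection from $\mathcal M(w)$ onto the subsets of the set of level steps. The irreducible partitions are those without cuts of color $1$.
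\end{Lemma}
\begin{proof}
Read $1,\ldots,n$ from left to right. If $\alpha_l=0$, then $l$ opens a new block; otherwise it must join the most recently opened block that is not yet closed. If $\omega_l=0$, then $l$ closes its block. So the type determines $\pi$.

Let $w(\pi)=j_1\cdots j_n$. There are $j_l-1+\alpha_l$ open blocks just before $l$ and $j_l-1+\omega_l$ just after it. Hence $j_1=j_n=1$ and
\[
\alpha_1=\omega_n=0,\qquad j_l+\omega_l=j_{l+1}+\alpha_{l+1}\quad(1\leq l<n).
\]
Conversely, if $w\in\mathsf M_n$ and the digits satisfy these equations, the reading procedure never fails and produces an element of $\mathcal M(w)$. At an up or down step the equations determine $\omega_l$ and $\alpha_{l+1}$. At a level step both digits are $0$, which is a cut, or both are $1$. Finally, no block is open after $l<n$ exactly when $l$ is a cut of color $1$.
\end{proof}

The lattice $\mathcal{NC}(w)$ of \cite[Definition 3.1]{L3} consists of the noncrossing partitions with the following properties. The subword of $w$ on each block is a Motzkin word. The height of an inner block is at least its depth, and at least the colors of the two endpoints of the gap of its nearest outer block in which it lies. Neighboring blocks in such a gap have equal heights.

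\begin{Lemma}\label{le:adapted}
If $\pi\in\mathcal M(w)$ and $\rho\gg\pi$, then $\rho\in\mathcal{NC}(w)$.
\end{Lemma}
\begin{proof}
Let $W\in\rho$, let $V\in\pi$ be the outermost block of $\pi|_W$, and let $j$ be its color. The subword on $W$ is the shift of $w(\pi|_W)$ of height $j$, and $j$ is at least the depth of $V$ in $\pi$, hence at least that of $W$ in $\rho$. If $W$ is inner, then $o(V)\subseteq o(W)$. Each endpoint of the gap of $o(W)$ containing $W$ lies in $o(V)$ or in a block of $\pi$ whose nearest outer block is $o(V)$, so its color is $j-1$ or $j$. The block $o(V)$, and hence $j$, is the same for all $W$ lying directly in this gap.
\end{proof}

\noindent{\it Cumulants.}
Let $E:\mathcal C\to\B$ be a conditional expectation of a unital algebra onto a unital subalgebra. Its free and Boolean cumulants are defined by
\[
E(z_1\cdots z_n)=\sum_{\rho\in\NC(n)}\kappa_\rho[z_1,\ldots,z_n]=\sum_{\pi\in{\rm Int}(n)}B_\pi[z_1,\ldots,z_n].
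\]
Partitioned functionals are nested as usual: the value of the part of a partition lying in a gap multiplies the preceding argument from the right, and the values of the outermost blocks are multiplied in their order. We use Speicher's theorem \cite{Sp} that subalgebras containing $\B$ are free over $\B$ if and only if their mixed cumulants $\kappa_n$ vanish. We also need the following known form of \eqref{eq:LBN}; see \cite{BN,ABFN}.

\begin{Lemma}\label{le:fb}
For $\rho\in\NC(n)$ we have $\kappa_\rho=\sum_{\pi\ll\rho}(-1)^{|\pi|-|\rho|}B_\pi$.
\end{Lemma}
\begin{proof}
Define $\kappa_n'$ by the right-hand side for the one-block partition $\hat1_n$. Expanding in each block shows that the formula holds for all $\kappa'_\rho$. The coefficient of $B_\pi$ in $\sum_\rho\kappa'_\rho$ is $\sum_J(-1)^{|J|}$, which is $1$ if $\pi$ has no inner blocks and $0$ otherwise. Hence $\kappa'=\kappa$.
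\end{proof}

\section{Orthogonal replicas}

Let $(\A_i)_{i\in I}$ be unital algebras containing a unital algebra $\D$, and let $\varphi_{i,j}:\A_i\to\D$, $j\in\mathbb N$, be conditional expectations. A variable $a\in\A_i$ is always given together with its {\it label} $i$. Put $\A^\circ_{i,j}={\rm Ker}\,\varphi_{i,j}$. Tensor products in this section are over $\D$.

We realize replicas on free product modules, as suggested by \cite[Remark 6.3(8)]{L3}. For $h\in\mathbb N$, let $\F_h=\bigoplus_{j\geq h}\F_{h,j}$, where $\F_{h,h}=\D$, with unit denoted by $\xi_h$, and
\[
\F_{h,j}=\bigoplus_{i_{j-1}\neq\cdots\neq i_h}\A^\circ_{i_{j-1},j-1}\otimes\cdots\otimes\A^\circ_{i_h,h}\qquad(j>h).
\]
Let $\F^{(i)}_{h,j}$ be the sum of the summands with $i_{j-1}\neq i$, and let $\F^{(i)}_{h,h}=\D$. Since $\A_i=\D\oplus\A^\circ_{i,j}$, for every $i$ we have
\begin{equation}\label{eq:split}
\F_h=\bigoplus_{j\geq h}\A_i\otimes\F^{(i)}_{h,j}.
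\end{equation}

\begin{Definition}
Let $\mathcal C=\prod_h{\rm End}(\F_h)$, where endomorphisms are right $\D$-linear.
\begin{enumerate}
\item The algebra $\B=\D^{\mathbb N}$ is embedded in $\mathcal C$ by letting $b=(b_j)$ act on $\F_{h,j}$ as left multiplication by $b_j$. The $j$th coordinate projection in $\B$ is denoted by $p_j$.
\item For $z\in\mathcal C$, let $E(z)_h$ be the component of $z\xi_h$ in $\F_{h,h}$. This defines a conditional expectation $E:\mathcal C\to\B$. Put $\zeta(b)=b_1$ and $\Phi=\zeta\circ E$.
\item Let $\mathcal C_i\subseteq\mathcal C$ be the algebra of sequences $z=(z[j])_{j\in\mathbb N}$ of right $\D$-linear endomorphisms of $\A_i$, where $z[j]\otimes1$ acts on the $j$th summand of \eqref{eq:split}. Using left multiplication, we regard $\A_i^{\mathbb N}$ as a subalgebra of $\mathcal C_i$.
\item For $a\in\A_i$, the {\it orthogonal replica} $a(j)$ is the sequence with $a$ in position $j$ and zeros elsewhere. The constant sequence is denoted by $\lambda(a)$.
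\end{enumerate}
\end{Definition}

From now on, $\kappa_n$ and $B_n$ refer to this $E$. For $z\in\mathcal C_i$ we have
\begin{equation}\label{eq:Ei}
E(z)_h=\varphi_{i,h}\big(z[h](1)\big).
\end{equation}

\begin{Theorem}\label{th:free}
The algebras $\mathcal C_i$ contain $\B$ and are free with amalgamation over $\B$.
\end{Theorem}
\begin{proof}
The $j$th summand of \eqref{eq:split} is the sum of $\F^{(i)}_{h,j}\subseteq\F_{h,j}$ and $\A_{i,j}^\circ\otimes\F^{(i)}_{h,j}\subseteq\F_{h,j+1}$. Thus $b\in\B$ is the element of $\mathcal C_i$ given by
\begin{equation}\label{eq:twist}
b[j]=b_j\,\varphi_{i,j}+b_{j+1}({\rm id}-\varphi_{i,j}).
\end{equation}
If $z\in\mathcal C_i$ and $E(z)=0$, then $z[j](1)\in\A^\circ_{i,j}$ for all $j$, so $z$ maps $\F^{(i)}_{h,j}$ into $\A^\circ_{i,j}\otimes\F^{(i)}_{h,j}$. A product of $n$ such elements, in which neighboring labels differ, therefore maps $\xi_h$ into $\F_{h,h+n}$ and has expectation zero.
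\end{proof}

\begin{Definition}
Let $P=P_i=(\varphi_{i,j})_{j\in\mathbb N}\in\mathcal C_i$ and $P^\perp=1-P$. The {\it corners} of $x\in\A_i^{\mathbb N}$ are
\[
x^{00}=PxP,\qquad x^{01}=PxP^\perp,\qquad x^{10}=P^\perp xP,\qquad x^{11}=P^\perp xP^\perp .
\]
\end{Definition}

The four corners add up to $x$. By \eqref{eq:twist}, for $b,b'\in\B$,
\begin{equation}\label{eq:absorb}
b\,x^{\alpha\omega}\,b'=y^{\alpha\omega},\qquad\text{where}\quad y[j]=b_{j+\alpha}\,x[j]\,b'_{j+\omega}.
\end{equation}
In particular, $a(j)^{\alpha\omega}=p_{j+\alpha}\,a(j)\,p_{j+\omega}$.

Suppose that the labels of $a_1,\ldots,a_n$ are constant on the blocks of $\pi\in\NC(n)$. We write $\beta^{(h)}_\pi[a_1,\ldots,a_n]\in\D$ for the nested product in which a block of label $i$ and depth $d$ is evaluated by the Boolean cumulant of $\varphi_{i,h+d-1}$.

\begin{Proposition}\label{pr:master}
Let $x_l\in\A_{i_l}^{\mathbb N}$, let $z_l=x_l^{\epsilon_l}$ be corners, and let $\rho\in\NC(n)$. Then $\kappa_\rho[z_1,\ldots,z_n]=0$ unless the labels are constant on the blocks of $\rho$ and $(\epsilon_1,\ldots,\epsilon_n)=\epsilon(\pi)$ for some $\pi\ll\rho$. In that case, with $w(\pi)=d_1\cdots d_n$,
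\[
\kappa_\rho[z_1,\ldots,z_n]_h=(-1)^{|\pi|-|\rho|}\,\beta^{(h)}_\pi\big[x_1[h+d_1-1],\ldots,x_n[h+d_n-1]\big].
\]
\end{Proposition}
\begin{proof}
By Theorem \ref{th:free} and Speicher's theorem, we may assume that the labels are constant on the blocks of $\rho$. By Lemmas \ref{le:type} and \ref{le:fb}, it then suffices to show that
\begin{equation}\label{eq:Bpi}
B_\pi[z_1,\ldots,z_n]_h=\delta_{\epsilon,\epsilon(\pi)}\,\beta^{(h)}_\pi\big[x_1[h+d_1-1],\ldots,x_n[h+d_n-1]\big]
\end{equation}
whenever the labels are constant on the blocks of $\pi$.

For $y,y'\in\mathcal C_i$, equation \eqref{eq:Ei} and right linearity give $E(yPy')=E(y)E(y')$. Inserting $1=P+P^\perp$ between the factors of a product, we get the familiar identity (see \cite{L1,JL})
\[
B_n(y_1,\ldots,y_n)=E(y_1P^\perp y_2\cdots P^\perp y_n),\qquad y_1,\ldots,y_n\in\mathcal C_i.
\]
Moreover, $E(P^\perp y)=E(yP^\perp)=0$. So, for a single label, $B_n(z_1,\ldots,z_n)$ vanishes unless $\alpha_1=\omega_n=0$ and all other digits are $1$, and then it equals $B_n(x_1,\ldots,x_n)$. By \eqref{eq:Ei}, the $h$th coordinate of the latter is the Boolean cumulant of $x_1[h],\ldots,x_n[h]$ with respect to $\varphi_{i,h}$. This is \eqref{eq:Bpi} for $\pi=\hat1_n$.

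We continue by induction on the number of blocks. If $\pi$ is reducible, both sides of \eqref{eq:Bpi} are products over its irreducible components. If $\pi$ is irreducible, each nonempty gap of the outermost block contributes some $b\in\B$, which multiplies the preceding argument $z_l$. By \eqref{eq:absorb}, this replaces $x_l[h]$ by $x_l[h]b_{h+\omega_l}$, and by the one-block case only $\omega_l=1$ gives a nonzero value. The gap thus enters through $b_{h+1}$, which is given by the induction hypothesis. Depths in the gap are smaller by one than in $\pi$, so \eqref{eq:Bpi} follows.
\end{proof}

\section{Decomposition of free cumulants}

The {\it Motzkin cumulants} $K_w$, indexed by Motzkin words of all heights, are defined by the recursion \cite[Proposition 4.9]{L3}
\[
E(z_1\cdots z_n)=\sum_{\rho\in\mathcal{NC}(w)}K_\rho[z_1,\ldots,z_n],
\]
where a block carrying the subword $v$ is evaluated by $K_v$. Let $\mathcal R_j$ be the linear span of the corners of all replicas of color $j$. It contains these replicas, and it is a $\B$-bimodule by \eqref{eq:absorb}.

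\begin{Theorem}\label{th:K}
If $w=j_1\cdots j_n$ is a Motzkin word, then $K_w=\kappa_n$ on $\mathcal R_{j_1}\times\cdots\times\mathcal R_{j_n}$.
\end{Theorem}
\begin{proof}
Suppose that $\kappa_\rho$ does not vanish on this product. By Proposition \ref{pr:master}, there are $\pi\ll\rho$ and $h$ such that $j_l=h+d_l-1$ for all $l$. Thus $\pi\in\mathcal M(w)$, and $\rho\in\mathcal{NC}(w)$ by Lemma \ref{le:adapted}. Hence
\[
E(z_1\cdots z_n)=\sum_{\rho\in\mathcal{NC}(w)}\kappa_\rho[z_1,\ldots,z_n],\qquad z_l\in\mathcal R_{j_l}.
\]
If $\rho\neq\hat1_n$, its blocks carry shorter Motzkin words, and nested evaluation keeps each argument in its bimodule $\mathcal R_j$. By induction on $n$, $K_\rho=\kappa_\rho$ for such $\rho$. The terms with $\rho=\hat1_n$ must then agree as well.
\end{proof}

\begin{Definition}
For $a_l\in\A_{i_l}$, $w=j_1\cdots j_n\in\mathsf M_n$ and $\pi\in\NCi(n)$, put
\begin{align*}
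r_n(a_1,\ldots,a_n)&=\zeta\big(\kappa_n(\lambda(a_1),\ldots,\lambda(a_n))\big),\\
k_w(a_1,\ldots,a_n)&=\zeta\big(K_w(a_1(j_1),\ldots,a_n(j_n))\big),\\
k_\pi(a_1,\ldots,a_n)&=\zeta\big(\kappa_n(\lambda(a_1)^{\epsilon_1(\pi)},\ldots,\lambda(a_n)^{\epsilon_n(\pi)})\big).
\end{align*}
We call the $k_\pi$ {\it partial free cumulants}.
\end{Definition}

\begin{Theorem}\label{th:main}
Let $I$, $\D$ and $(\varphi_{i,j})$ be arbitrary, and let $a_l\in\A_{i_l}$ for $1\leq l\leq n$.
\begin{enumerate}
\item If the labels are not all equal, then $r_n$, every $k_w$ and every $k_\pi$ vanish at $(a_1,\ldots,a_n)$. If they are equal, then
\[
k_\pi(a_1,\ldots,a_n)=(-1)^{|\pi|-1}\beta^{(1)}_\pi[a_1,\ldots,a_n].
\]
\item The decompositions \eqref{eq:intro} hold at $(a_1,\ldots,a_n)$.
\item Suppose that $\varphi_{i,j}=\varphi_i$ for all $j$. Then $r_n$ is the free cumulant in the amalgamated free product of the spaces $(\A_i,\varphi_i)$. Moreover, $k_\pi$ is the $\D$-valued free cumulant of the corners $\lambda(a_l)^{\epsilon_l(\pi)}$ with respect to $\Phi$, and all other free cumulants of corners of the $\lambda(a_l)$ vanish.
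\end{enumerate}
\end{Theorem}
\begin{proof}
By Theorem \ref{th:K}, all three functionals are values of $\zeta\circ\kappa_n$. Part (1) is Proposition \ref{pr:master} with $\rho=\hat1_n$ and $h=1$.

For (2), write each argument as the sum of its corners and apply the same proposition. For the arguments $\lambda(a_l)$ we get one term $k_\pi$ for every $\pi\in\NCi(n)$. For the arguments $a_l(j_l)$ this term survives if $w(\pi)=w$ and is zero otherwise. The sets $\Mi(w)$, $w\in\mathsf M_n$, partition $\NCi(n)$ by Lemma \ref{le:type}.

In case (3), all $\F_h$ are copies of $\F_1$, and the algebra $\mathcal C'$ generated by all $\lambda(a)$ and $P_i$ acts in the same way on each of them. So $E$ maps $\mathcal C'$ to the constant sequences, which we identify with $\D$, and $E=\Phi$ on $\mathcal C'$. By the defining recursion, the $\kappa_n$ restrict on $\mathcal C'$ to the free cumulants of $\Phi$. The algebras $\lambda(\A_i)$ are free over $\D$ by Theorem \ref{th:free}, and $\Phi\circ\lambda=\varphi_i$ on $\A_i$. The last assertion again follows from Proposition \ref{pr:master}.
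\end{proof}

\begin{Example}
Take $\D=\mathbb C$, one functional for each label, and four variables of the same label. Then
\[
k_{1221}(a_1,a_2,a_3,a_4)=-\beta_2(a_1,a_4)\beta_2(a_2,a_3)+\beta_2(a_1,a_4)\beta_1(a_2)\beta_1(a_3).
\]
The two terms are the ordinary free cumulants of the corners of types $(01,01,10,10)$ and $(01,00,00,10)$. In general, by Lemma \ref{le:type}, $k_w$ splits into $2^f$ partial free cumulants, where $f$ is the number of level steps of color greater than $1$.
\end{Example}

\begin{Remark}
For $|I|=2$, $\D=\mathbb C$ and $\varphi_{i,j}=\varphi_i$, Theorem \ref{th:main} gives the values of $k_w$ found in \cite[Theorem 10.4]{L3}, so it contains that theorem. Next, let $\D=\mathbb C$, $\varphi_{i,1}=\varphi_i$ and $\varphi_{i,j}=\psi_i$ for $j\geq2$. By Proposition \ref{pr:master}, $\zeta(\kappa_\rho[\lambda(a_1),\ldots,\lambda(a_n)])$ is a product of the $r_m$ over the outermost blocks and of free cumulants of the free product of the $\psi_i$ over the inner blocks. So in this case the $r_n$ are the conditionally free cumulants of \cite{BLS}.
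\end{Remark}

\section{Convolutions}

From now on $\D=\mathbb C$ and the functionals do not depend on the color. Fix $q\geq1$, and let $\mathcal W$ be the set of nonempty words $u=s_1\cdots s_n$ in the letters $1,\ldots,q$. Let $\Sigma$ be the set of normalized linear functionals on $\mathbb C\langle X_1,\ldots,X_q\rangle$. For $\mu\in\Sigma$, let $\beta_u^\mu$ be the Boolean cumulant of $X_{s_1},\ldots,X_{s_n}$, and put
\[
\beta^\mu_\pi(u)=\prod_{V\in\pi}\beta^\mu_{u|V},\qquad k^\mu_\pi(u)=(-1)^{|\pi|-1}\beta_\pi^\mu(u).
\]

Given $\mu_1,\ldots,\mu_N\in\Sigma$, let $\A_i=\mathbb C\langle X_{1,i},\ldots,X_{q,i}\rangle$ carry the functional $\mu_i$. Put $X_s^\epsilon=\sum_i\lambda(X_{s,i})^\epsilon$ and $X_s(j)=\sum_iX_{s,i}(j)$. For $\pi\in\NC(n)$ and $w=j_1\cdots j_n\in\mathsf M_n$, define
\[
m_\pi(u)=\Phi\big(X_{s_1}^{\epsilon_1(\pi)}\cdots X_{s_n}^{\epsilon_n(\pi)}\big),\qquad
m_w(u)=\Phi\big(X_{s_1}(j_1)\cdots X_{s_n}(j_n)\big).
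\]
For $N=2$, the $m_w$ are the {\it Motzkin homogeneous parts} of $\mu_1\boxplus\mu_2$ from \cite[Definition 11.3]{L3}. We use this name for all $N$.

\begin{Proposition}\label{pr:conv}
Let $k_\pi(u)=\sum_ik_\pi^{\mu_i}(u)$ for irreducible $\pi$. Then
\[
(\mu_1\boxplus\cdots\boxplus\mu_N)(X_{s_1}\cdots X_{s_n})=\sum_{w\in\mathsf M_n}m_w(u),\qquad m_w(u)=\sum_{\pi\in\mathcal M(w)}m_\pi(u),
\]
and
\begin{equation}\label{eq:mc}
m_\pi(u)=\sum_{\rho\gg\pi}\;\prod_{W\in\rho}k_{\pi|W}(u|W).
\end{equation}
\end{Proposition}
\begin{proof}
Expand each moment into labels, corners and cumulants $\kappa_\rho$, and apply Proposition \ref{pr:master} with $h=1$. For $m_\pi(u)$, only partitions $\rho\gg\pi$ with labels constant on their blocks contribute. The sum over the labels factorizes over the blocks of $\rho$, and so does the sign, since $|\pi|-|\rho|=\sum_{W\in\rho}(|\pi|_W|-1)$. This gives \eqref{eq:mc}. The other two formulas follow as in the proof of Theorem \ref{th:main}(2).
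\end{proof}

The numbers $\beta_u^\mu$ are independent coordinates on $\Sigma$. So the polynomial functionals on $\Sigma$ form the algebra $\mathcal P=\mathbb C[x_u:u\in\mathcal W]$, where $x_u(\mu)=\beta_u^\mu$. Put $x_\pi(u)=\prod_{V\in\pi}x_{u|V}$.

\begin{Definition}
A subspace $\mathcal L\subseteq\mathcal P$ containing the constants {\it linearizes the Motzkin homogeneous parts} if for all $w$ and $u$ there are $f_1,\ldots,f_r\in\mathcal L$ with the following property. For every $N$, the value $m_w(u)$ depends on $(\mu_1,\ldots,\mu_N)\in\Sigma^N$ only through the sums $\sum_if_1(\mu_i),\ldots,\sum_if_r(\mu_i)$.
\end{Definition}

No regularity of this dependence is assumed, and it may vary with $N$.

\begin{Theorem}\label{th:min}
A subspace $\mathcal L\subseteq\mathcal P$ containing the constants linearizes the Motzkin homogeneous parts if and only if it contains $x_\pi(u)$ for all irreducible $\pi$ and all $u$.
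\end{Theorem}
\begin{proof}
Sufficiency follows from Proposition \ref{pr:conv}. For necessity, let $\mathcal P_0$ and $\mathcal L_0$ consist of the elements of $\mathcal P$ and $\mathcal L$ without constant term. Let ${\rm S}(\mathcal P_0)$ be the symmetric algebra of the vector space $\mathcal P_0$, with generators written $[f]$. The substitution $[f]\mapsto\sum_if(\mu_i)$ turns
\[
Q_{w,u}=\sum_{\pi\in\mathcal M(w)}\sum_{\rho\gg\pi}(-1)^{|\pi|-|\rho|}\prod_{W\in\rho}[x_{\pi|W}(u|W)]
\]
into $m_w(u)$.

{\it Step 1: $Q_{w,u}\in{\rm S}(\mathcal L_0)$.}
We may take $f_1,\ldots,f_r\in\mathcal L_0$ linearly independent. Extend them to linearly independent $f_1,\ldots,f_p\in\mathcal P_0$ such that $Q_{w,u}$ is a polynomial in $[f_1],\ldots,[f_p]$. No nontrivial linear combination of the $f_l$ is constant, so the vectors $\big(\frac{\partial f_l}{\partial x_v}(\mu)\big)_{l\leq p}$, with $\mu\in\Sigma$ and $v\in\mathcal W$, span $\mathbb C^p$. Choose a basis among them, corresponding to pairs $(\mu_i,v_i)$, and vary the coordinate $x_{v_i}$ of $\mu_i$. By the inverse function theorem, the vectors $(\sum_{i\leq p}f_l(\mu_i))_{l\leq p}$ fill a polydisc. On this polydisc our polynomial depends only on its first $r$ variables. Hence it does not involve the others.

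{\it Step 2: forcing cuts.}
Fix $w\in\mathsf M_n$, a word $u$ of length $n$, and a set $G=\{l_1,\ldots,l_m\}$ of level steps of colors greater than $1$. Choose integers $n+2m<M_1<\cdots<M_m$. Between the positions $l_c$ and $l_c+1$, of common color $j$, insert into $w$ the segment $j\,(j+1)^{M_c}j$. Call the middle part of this segment the $c$th plateau. Fill the new positions of $u$ with the letter $1$. This gives words $w'$ and $u'$.

Let $\partial_c$ be the derivation of ${\rm S}(\mathcal P_0)$ which sends $[f]$ to the coefficient of the monomial $x_{11}x_{1^{M_c}}$ in $f$. It preserves ${\rm S}(\mathcal L_0)$. Hence the component of degree one of $\partial_1\cdots\partial_mQ_{w',u'}$ belongs to $\mathcal L_0$. It comes from the pairs $\pi'\ll\rho'$, with $\pi'\in\mathcal M(w')$, in which $\rho'$ has $m+1$ blocks, among them blocks $W_1,\ldots,W_m$ such that $\pi'|_{W_c}$ consists of a pair and a block of size $M_c$.

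A block of $\pi'$ meeting a plateau is contained in it, because the adjacent positions have smaller depth. All other blocks have at most $n+2m$ elements. By descending induction on $c$, the block of size $M_c$ is therefore the whole $c$th plateau. The pair is its nearest outer block, which contains the two adjacent positions. So $W_c$ is the $c$th inserted segment. Deleting the segments leaves a partition $\pi\in\Mi(w)$ with cuts at all elements of $G$, and each such $\pi$ arises exactly once. Since $|\pi'|-|\rho'|=|\pi|-1+m$, we conclude that
\[
\sum_{\pi\in\Mi(w):\ {\rm cuts}(\pi)\supseteq G}(-1)^{|\pi|-1}x_\pi(u)\in\mathcal L .
\]
By Lemma \ref{le:type} and inclusion--exclusion over $G$, each $x_\pi(u)$ lies in $\mathcal L$.
\end{proof}

\begin{Example}
For $q=1$, write $x_n$ for the $n$th Boolean cumulant. The Motzkin cumulants of order four are $x_4$, $-x_3x_1$ (twice) and $x_2x_1^2-x_2^2$. By homogeneity, $x_2x_1^2$ is not in the span of the constants and the scalar Motzkin cumulants. Hence this span does not linearize the Motzkin homogeneous parts.
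\end{Example}

\section{Positive systems}

Let $\mathcal U$ be the free unital $*$-algebra generated by symbols $X_s^{\alpha\omega}$, $1\leq s\leq q$, with $(X_s^{\alpha\omega})^*=X_s^{\omega\alpha}$. We abbreviate
\[
D_s=X_s^{00},\quad L_s=X_s^{10},\quad A_s=X_s^{11},\qquad X_u^\pi=X_{s_1}^{\epsilon_1(\pi)}\cdots X_{s_n}^{\epsilon_n(\pi)}.
\]

\begin{Definition}
A {\it system} is a family $k$ of complex numbers $k_\pi(u)$, where $n\geq1$, $\pi\in\NCi(n)$, and $u\in\mathcal W$ has length $n$. Let $\Phi_k$ be the normalized functional on $\mathcal U$ for which the free cumulant of the letters of $X_u^\pi$ is $k_\pi(u)$ for irreducible $\pi$, all other free cumulants of generators being zero. We call $k$
\begin{enumerate}
\item {\it positive} if $\Phi_k(y^*y)\geq0$ for all $y\in\mathcal U$,
\item {\it bounded} if $|k_\pi(u)|\leq R^n$ for some $R$ and all $\pi$, $u$,
\item {\it central} if $k_\pi(u)$ depends only on the multiset $\{u|V:V\in\pi\}$.
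\end{enumerate}
\end{Definition}

By the moment-cumulant formula and Lemma \ref{le:type}, $\Phi_k(X_u^\pi)$ is the right-hand side of \eqref{eq:mc} for every $\pi\in\NC(n)$, and $\Phi_k$ vanishes on all other nonconstant monomials. The self-adjoint elements $D_s+L_s+L_s^*+A_s$ have free cumulants $\sum_\pi k_\pi(u)$. Thus a positive system is a decomposition of the free cumulants of a self-adjoint tuple. For $k=\sum_ik^{\mu_i}$, Theorem \ref{th:main} shows that $\Phi_k$ is the joint distribution of the elements $X_s^\epsilon$ of Section 5.

\medskip
\noindent{\it Distributions of bounded tuples.}
Let $u^*$ be the reversal of $u$. A function $g$ on words of length at least $2$ is {\it positive definite} if the matrix $(g_{u^*v})_{u,v\in\mathcal W}$ is positive semidefinite. Put $\var(\mu)=\sum_s\beta^\mu_{ss}$. Let $\Sigma_R$ be the set of distributions, in a vector state, of $q$-tuples of self-adjoint operators of norm at most $R$, such that $\var(\mu)>0$. It carries the topology of convergence of moments.

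Let $(a_s)$ be such a tuple, possibly of variance zero, on $\mathbb C\xi\oplus H^\circ$. Denote by $\eta_s$ the component of $a_s\xi$ in $H^\circ$, and by $a_s^\circ$ the compression of $a_s$ to $H^\circ$. As in Section 3,
\begin{equation}\label{eq:bool}
\beta^\mu_s=\langle a_s\xi,\xi\rangle,\qquad\beta^\mu_{s_1\cdots s_n}=\langle a^\circ_{s_2}\cdots a^\circ_{s_{n-1}}\eta_{s_n},\eta_{s_1}\rangle\quad(n\geq2).
\end{equation}
Hence $|\beta_u^\mu|\leq R^{|u|}$, and $|\beta_\pi^\mu(u)|\leq R^{n-2}\var(\mu)$ for $\pi\in\NCi(n)$, $n\geq2$. The converse is also standard; compare \cite{SW,BN}.

\begin{Lemma}\label{le:bool}
Let $x:\mathcal W\to\mathbb C$ be real on letters and positive definite on longer words, and let $|x_u|\leq R^{|u|}$. Then $x=\beta^\mu$, where $\mu$ is the distribution of a tuple of self-adjoint operators of norm at most $2R$.
\end{Lemma}
\begin{proof}
Let $H^\circ$ be generated by vectors $\eta_u$ with $\langle\eta_v,\eta_u\rangle=x_{u^*v}$. The operators $a_s^\circ\eta_u=\eta_{su}$ are symmetric, and they have norm at most $R$ by repeated use of the Cauchy--Schwarz inequality. Let $a_s$ be the self-adjoint operator on $\mathbb C\xi\oplus H^\circ$ with diagonal entries $x_s$, $a_s^\circ$ and off-diagonal entry $\eta_s$. Then $\|a_s\|\leq2R$, and \eqref{eq:bool} gives the claim.
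\end{proof}

A system is {\it constant} if it is real in order one and zero in higher orders.

\begin{Lemma}\label{le:pos}
Sums and pointwise limits of positive systems are positive. Constant systems are positive. If $\mu$ is the distribution of a bounded self-adjoint tuple, then $(t\,k^\mu_\pi(u))$ is positive for $t\geq1$, and $(t\,\beta^\mu_\pi(u))$ is positive for $t\geq0$.
\end{Lemma}
\begin{proof}
Sums of systems correspond to sums of free families, and the free product of positive functionals is positive \cite{NS}. Limits are clear. For a constant system, $\Phi_k$ is a $*$-character.

Let $\pi\in\NC(n)$ have $e$ outermost and $f$ inner blocks. Summing over the sets $J$ in \eqref{eq:mc}, we find for the last two systems
\[
\Phi_k(X_u^\pi)=t^{e}\,b^{f}\,\beta^\mu_\pi(u),
\]
with $b=t-1$ and $b=t+1$, respectively. In both cases $t,b\geq0$. On the full Fock space over $H^\circ$, with vacuum $\xi$, put
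\begin{align*}
L_s\xi&=\sqrt t\,\eta_s,& A_s\xi&=0,& D_s\xi&=t\beta_s^\mu\,\xi,\\
L_s\theta&=\sqrt b\,\eta_s\otimes\theta,& A_s\theta&=(a_s^\circ\otimes1)\theta,& D_s\theta&=b\beta_s^\mu\,\theta,
\end{align*}
for tensors $\theta$ of positive length. The action of a monomial on $\xi$ follows the reading procedure of Lemma \ref{le:type}, run from right to left. So only the monomials $X_u^\pi$ have nonzero vacuum expectation, and by \eqref{eq:bool} it is $t^eb^f\beta_\pi^\mu(u)$. Thus $\Phi_k$ is a vector state.
\end{proof}

\begin{Theorem}\label{th:Thoma}
A system $k$ is bounded, positive and central if and only if it is real in order one and, for all $n\geq2$,
\begin{equation}\label{eq:Thoma}
k_\pi(u)=(-1)^{|\pi|-1}\sum_it_i\,\beta^{\mu_i}_\pi(u)+\int\beta_\pi^\mu(u)\,\sigma(d\mu)+\gamma_\pi(u),
\end{equation}
where, for some $R$, the following conditions hold.
\begin{enumerate}
\item The $\mu_i\in\Sigma_R$ are distinct and at most countably many, $t_i\geq1$, and $\sum_it_i\var(\mu_i)<\infty$.
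\item $\sigma$ is a positive Borel measure on $\Sigma_R$ with $\int\var(\mu)\,\sigma(d\mu)<\infty$.
\item $\gamma_\pi(u)=0$ unless all inner blocks of $\pi$ are singletons. In that case, if $V$ is the outermost block,
\[
\gamma_\pi(u)=\int\prod_{l\notin V}y_{s_l}\;\gamma_{u|V}(dy).
\]
Here $\gamma_v$, $|v|\geq2$, are complex Borel measures on $[-R,R]^q$ of total variation at most $R^{|v|}$, and $v\mapsto\gamma_v(Z)$ is positive definite for every Borel set $Z$.
\end{enumerate}
The set of pairs $(\mu_i,t_i)$ and the measures $\sigma$ and $\gamma_v$ are uniquely determined by $k$.
\end{Theorem}

\begin{proof}
{\it Sufficiency.}
A system of this form is central, and it is bounded by the estimates following \eqref{eq:bool}. For positivity we use Lemma \ref{le:pos}. Terms of order one can be ignored, since we may add constant systems.

The first term of \eqref{eq:Thoma} is a limit of finite sums of systems $t\,k^\mu$ with $t\geq1$. The second term is the integral of the bounded functions $\beta_\pi^\mu(u)/\var(\mu)$ against a finite positive measure, so it is a limit of finite sums of systems $t\beta^\mu$ with $t\geq0$. By taking Riemann sums, we reduce the third term to the case $\gamma_v=g_v\delta_y$, where $g$ is positive definite and $|g_v|\leq R^{|v|}$. By Lemma \ref{le:bool}, there are distributions $\mu^{(N)}$ with Boolean cumulants $-y_s$ on letters and $g_v/N$ on longer words. For $n\geq2$,
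\begin{equation}\label{eq:approx}
N\,k_\pi^{\mu^{(N)}}(u)\longrightarrow\gamma_\pi(u)\qquad(N\to\infty),
\end{equation}
since each inner block which is not a singleton contributes a factor $1/N$.

\medskip
{\it Necessity.}
Let $k$ be bounded, positive and central. The moments of $\Phi_k$ grow at most exponentially. So the generators act in the GNS representation, with cyclic vector $\xi$, as operators of norm at most some $R\geq1$. By centrality, the formula
\[
\Lambda(x_\pi(u))=(-1)^{|\pi|-1}k_\pi(u)
\]
defines a linear functional on the span of the monomials $x_\pi(u)\in\mathcal P$ with $\pi$ irreducible. This span contains every monomial divisible by some $x_v$ with $|v|\geq2$: take $v$ as the outermost block and put the other blocks in its first gap.

{\it Step 1: an insertion rule.}
Equation \eqref{eq:mc} now reads
\begin{equation}\label{eq:Lam}
\Phi_k(X_u^\pi)=\sum_J(-1)^{|J|}\prod_{W\in\pi^J}\Lambda\Big(\prod_{V\in\pi,\,V\subseteq W}x_{u|V}\Big).
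\end{equation}
For $v\in\mathcal W$, let $Y_v$ be the monomial $X_v^\pi$ with $\pi$ the one-block partition, and put
\[
T_v=\Lambda(x_v)1-Y_v.
\]
Since $\Lambda(x_v)=\Phi_k(Y_v)$, we have $T_v^*=T_{v^*}$ and $\|T_v\|\leq2R^{|v|}$.

Insert any number of factors $T_v$ into $X_u^\pi$, each at a place lying inside some block, and assign each to the innermost such block $V$. We claim that \eqref{eq:Lam} remains true if $x_{u|V}$ is multiplied by $x_v$ for each factor assigned to $V$. Indeed, inserting $Y_v$ creates a new block with nearest outer block $V$ and nothing nested in it. When we expand, each $T_v$ thus offers three choices. The constant gives a factor $\Lambda(x_v)$. The term $-Y_v$ with the new block not in $J$ gives a factor $-\Lambda(x_v)$. The term $-Y_v$ with the new block in $J$ multiplies $x_{u|V}$ by $x_v$. The first two choices cancel, which proves the claim.

{\it Step 2: a spectral measure.}
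Let $M$ be a product of operators $A_s$ and $T_v$. Suppose that the indices of its $A$-factors spell the possibly empty word $u$, and let $f$ be the product of the $x_v$ over its $T$-factors. By Step 1,
\begin{equation}\label{eq:level1}
\Phi_k(L_s^*ML_t)=\Lambda(f\,x_{sut}).
\end{equation}
Let $\mathcal K$ be the closed span of all vectors $ML_t\xi$. It reduces the operators $A_s$ and $T_v$. The right-hand side of \eqref{eq:level1} does not depend on the positions of the $T$-factors in $M$. Hence, on $\mathcal K$, the $T_v$ commute with each other and with the $A_s$. Let $e$ be their joint spectral measure on the compact metrizable space
\[
\Omega=\{x:\mathcal W\to\mathbb C\;:\;x_{v^*}=\overline{x_v},\ |x_v|\leq(2R)^{|v|}\}.
\]
The algebra $\mathcal P$ gives a dense subalgebra of $C(\Omega)$, closed under conjugation. Writing $A_u$ for the product of the $A_s$ along $u$, define
\[
\nu_{sut}(Z)=\langle e(Z)A_uL_t\xi,L_s\xi\rangle,\qquad\nu=\sum_s\nu_{ss}.
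\]
Then $\nu$ is a finite positive measure, and
\begin{equation}\label{eq:nu}
\Lambda(fx_v)=\int f\,d\nu_v\qquad(f\in\mathcal P,\ |v|\geq2).
\end{equation}
Since $e(Z)$ commutes with the $A_s$, the function $v\mapsto\nu_v(Z)$ is positive definite and $|\nu_v(Z)|\leq R^{|v|-2}\nu(Z)$. Thus $d\nu_v=g_v\,d\nu$ with bounded densities $g_v$. Testing on countably many vectors, we see that $v\mapsto g_v(x)$ is positive definite for $\nu$-almost every $x$.

{\it Step 3: three parts.}
Let $\psi=\sum_sx_{ss}$, a real function on $\Omega$. For $|v|\geq2$, we can compute $\Lambda(f\psi x_v)$ from \eqref{eq:nu} in two ways, and we get $\int fx_v\,d\nu=\int f\psi g_v\,d\nu$ for all $f\in\mathcal P$. Hence
\[
x_v=\psi(x)\,g_v(x)\qquad\text{for }\nu\text{-almost every }x.
\]
Let $\Omega_+$, $\Omega_-$ and $\Omega_0$ be the sets where $\psi$ is positive, negative and zero. By Lemma \ref{le:bool}, almost every $x\in\Omega_\pm$ is of the form $\pm\beta^\mu$ with $\mu\in\Sigma_{4R}$, and then $g=\beta^\mu/\var(\mu)$. For almost every $x\in\Omega_0$, we have $x_v=0$ whenever $|v|\geq2$.

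If $\pi$ is irreducible with outermost block $V$ and $n\geq2$, then \eqref{eq:nu} gives
\[
k_\pi(u)=\int g_{u|V}(x)\prod_{V'\in\pi,\,V'\neq V}(-x_{u|V'})\;d\nu(x).
\]
The integral over $\Omega_-$ is the second term of \eqref{eq:Thoma}, where $\sigma$ is the image of $|\psi|^{-1}\nu$ under $x\mapsto\mu$. The integral over $\Omega_0$ is the third term, where $\gamma_v$ is the image of $\nu_v|_{\Omega_0}$ under $x\mapsto(-x_s)_{s\leq q}$. The required bounds hold after enlarging $R$. The integral over $\Omega_+$ is that of $(-1)^{|\pi|-1}\beta^\mu_\pi(u)$ against $\psi^{-1}\nu$. It remains to show that this last measure is purely atomic, with masses at least $1$.

{\it Step 4: discreteness.}
Let $f\in\mathcal P$, and let $F$ be obtained from $f$ by substituting $T_v$ for $x_v$, with any ordering of the factors. Apply Step 1 to the partition $\{\{1,4\},\{2,3\}\}$ and the word $tsst$. It gives
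\begin{align*}
0\leq\|FL_sFL_t\xi\|^2&=\Phi_k(L_t^*F^*L_s^*F^*FL_sFL_t)\\
&=\Lambda(|f|^2x_{tt})\Lambda(|f|^2x_{ss})-\Lambda(|f|^4x_{tt}x_{ss}).
\end{align*}
Summing over $s$ and $t$, we obtain
\[
\int|f|^4\psi\,d\nu\leq\Big(\int|f|^2\,d\nu\Big)^2 .
\]
Polynomials are dense in $L^4(\nu)$, so $\int_Z\psi\,d\nu\leq\nu(Z)^2$ for every Borel set $Z$. If $Z\subseteq\{\psi\geq\delta\}$ with $\delta>0$, it follows that $\nu(Z)=0$ or $\nu(Z)\geq\delta$. Hence $\nu$ has no nonatomic part on $\Omega_+$. Taking $Z=\{x\}$ for an atom $x\in\Omega_+$ gives $\nu(\{x\})/\psi(x)\geq1$, as required.

\medskip
{\it Uniqueness.}
Given any parameters as in \eqref{eq:Thoma} and $|v|\geq2$, consider the sum of the following three measures on a sufficiently large $\Omega$: the measure $\sum_it_i\beta_v^{\mu_i}\delta_{\beta^{\mu_i}}$; the image of $\beta_v^\mu\,\sigma(d\mu)$ under $\mu\mapsto-\beta^\mu$; and the image of $\gamma_v$ under the map sending $y$ to the function equal to $-y_s$ on letters and to zero elsewhere. This sum satisfies \eqref{eq:nu}, so it is determined by $k$. Its three parts are carried by $\Omega_+$, $\Omega_-$ and $\Omega_0$, so each of them is determined by $k$. The third part determines $\gamma_v$. Summing the first two over $v=ss$ and dividing by $|\psi|$ recovers the pairs $(\mu_i,t_i)$ and $\sigma$.
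\end{proof}

\begin{Example}
Let $q=1$ and let $\mu$ be the symmetric Bernoulli law, whose only nonzero Boolean cumulant is $\beta_2=1$. The systems $t\,k^\mu$ and $t\beta^\mu$ are supported on pair partitions and differ only by the signs $(-1)^{|\pi|-1}$. For $t>0$, the first is positive exactly when $t\geq1$, and it decomposes the free cumulants of $\mu^{\boxplus t}$. The second is positive for every $t>0$. The corresponding free cumulant of order $2n$ is $t$ times the Catalan number $\frac1n\binom{2n-2}{n-1}$.
\end{Example}

\begin{Corollary}
\begin{enumerate}
\item If $\mu_1,\ldots,\mu_N\in\Sigma_R$, then the partial free cumulants $\sum_ik^{\mu_i}$ determine $N$ and, up to order, $\mu_1,\ldots,\mu_N$.
\item Consider finite sums $c+\sum_ik^{\mu_i}$, where $c$ is a constant system and $\mu_i\in\Sigma_R$. A system is a pointwise limit of such sums, for some fixed $R$, if and only if it has the form given in Theorem \ref{th:Thoma} with $\sigma=0$ and all $t_i$ integers.
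\end{enumerate}
\end{Corollary}
\begin{proof}
Part (1) follows from uniqueness, the $t_i$ being the multiplicities. In (2), sufficiency follows from the approximations in the proof of Theorem \ref{th:Thoma}, in particular \eqref{eq:approx}.

Conversely, let $k$ be the limit of a sequence $k^{(N)}$ of such sums. It is positive and central. The total variances converge, so $k$ is bounded by the estimates following \eqref{eq:bool}. The measure $\nu^{(N)}$ associated with $k^{(N)}$ is $\sum_i\var(\mu_i)\delta_{\beta^{\mu_i}}$. These measures live on a fixed compact set, and by \eqref{eq:nu} they converge weakly to the measure $\nu$ associated with $k$. They vanish on the open set $\Omega_-$, so $\sigma=0$.

Let $x\in\Omega_+$ be an atom of $\nu$ and let $0<\delta<\psi(x)$. There are only finitely many atoms in $\{\psi>\delta\}$. So $x$ has a closed neighborhood $Z\subseteq\{\psi>\delta\}$ containing no other atom, and $\nu(\partial Z)=0$. Then $\nu(\{x\})/\psi(x)$ is the limit of the integers $\int_Z\psi^{-1}\,d\nu^{(N)}$.
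\end{proof}

\end{document}
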